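# The Information Cost of Finite-time Reachability for Constrained, Partially Uncontrolled Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information about the state is needed to reach a target at a fixed time when some actuators are uncontrolled. The cost is measured in bits per halving of the terminal error. We consider Lipschitz control-affine systems in $\mathbb R^d$ whose controlled input matrix has full row rank at the target. We assume that the task is solvable, with some authority to spare, from a compact set of positive volume. With one uncontrolled actuator of relative strength $\rho<1$, the cost is exactly $d-1+1/\log_2\frac{2}{1+\rho}$. With $p$ uncontrolled actuators, it lies between $d+h$ and $d+c_0\Lambda h$. Here $h$ is an anisotropic Cheeger constant of the remaining control authority, $c_0$ is an absolute constant, and $\Lambda=\min\{p,1/(1-\rho)\}$. If exactly $d$ actuators remain controlled, one may also take $\Lambda=\log_2\log_2(d+3)$. For a fighter jet model, an uncontrolled canard raises the cost from $3$ bits to about $5.59$.

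## I. Introduction

Feedback laws for nonlinear systems are usually designed as if the state were known to infinite precision. In a digital implementation, only finitely many bits travel from sensors to actuators before a deadline. If a system has no disturbances, all these bits can be sent at the start. If it is fully actuated by unbounded inputs, they can all be sent just before the end. With both disturbances and input constraints, neither option is available. Early information goes stale, and late information cannot be acted on.

A partial loss of control authority produces exactly this situation. Padmanabhan and Ornik [1], building on [2], approach it by partitioning the horizon into intervals whose lengths are successively halved. Each interval uses one exact measurement of the state and a linear driftless model, with the aim of halving the error. This paper asks *how many bits each halving must cost*. Locating a point of $\mathbb R^d$ twice as precisely takes $d$ bits. Anything beyond $d$ is the price of the lost actuators.

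Games with restricted observations have long been studied [3], and recent work counts the measurements that a pursuer needs [4]. Each measurement there is exact. Bits are counted in the theory of feedback entropy and invariance entropy [5], [6], through the number of distinct input signals that a controller must be able to generate. We use the same measure. That theory mainly concerns infinite horizons, and the term $d$ above has a counterpart in the entropy of exponential stabilization [7].

For bounded disturbances, the closest results we know use the Brunn–Minkowski inequality [8], [9]. In particular, Tomar, Rungger and Zamani [9] bound the entropy of an uncertain linear system from below by comparing the volumes of the disturbance set and the invariant set. The analogous excess in our problem is $d(|W|/|Z|)^{1/d}$, where $W$ is the set of uncontrolled velocities and $Z$ is the authority left after cancelling them. This expression vanishes whenever fewer than $d$ actuators are lost. Even when optimized over linear projections, it can miss the true excess by an unbounded factor, as Section V shows.

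We replace the volume ratio by a perimeter-to-volume ratio, the Cheeger constant $h$ of $Z$ relative to $W$. Our assumptions are full row rank at the target, solvability with authority to spare, and an initial set of positive volume. Under them, the excess cost is at least $h$. It is also at most a dimension-free multiple of $h$ when the strength $\rho$ of the lost actuators is bounded away from one, or when their number is bounded. With exactly $d$ controlled actuators, the two bounds differ by $O(\log\log d)$ for every $\rho<1$. For one lost actuator we determine the cost exactly, in every dimension. To our knowledge, neither the characterization by $h$ nor the exact formula has appeared before.

Several tools come from elsewhere. The lower bound uses Strang's duality between flows and cuts [12]. The upper bounds use Petridis's proof of Plünnecke's inequality [13], partitions by random translates [14], [15], and a cutting argument from Indyk's work on nearest neighbors [16]. Anisotropic Cheeger constants are treated in [10], and they recently entered discrepancy theory in [11].

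Section II defines the cost and the constant $h$. Section III describes two controllers, and Section IV proves the upper and lower bounds. Section V evaluates the cost for the fighter jet of [1] and for three high-dimensional systems.

## II. Problem Formulation

Consider the system
$$\dot x=f(x)+g^c(x)u+g^{uc}(x)w,\qquad x(0)\in X_0, \tag{1}$$
on $[0,t_f]$. The functions $f,g^c,g^{uc}$ are Lipschitz on $\mathbb R^d$, and $X_0$ is compact with positive volume. The controlled input $u(t)\in[-1,1]^m$ and the uncontrolled input $w(t)\in[-1,1]^p$ are measurable. The target is the origin. All trajectories stay in one compact set, so their speeds are bounded.

A *controller* consists of a finite partition $0=\tau_0<\dots<\tau_n=t_f$ and a rule that chooses $u$ on $[\tau_i,\tau_{i+1})$ from the state history on $[0,\tau_i]$. It *attains accuracy* $\varepsilon$ if $\|x(t_f)\|_\infty\le\varepsilon$ for all $x(0)\in X_0$ and all $w$. Its *repertoire* is the set of signals $u$ that it produces as $x(0)$ and $w$ vary.

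**Problem 1.** Let $M(\varepsilon)$ be the least size of the repertoire of a controller attaining accuracy $\varepsilon$. Determine
$$\underline\kappa=\liminf_{\varepsilon\to0}\frac{\log_2M(\varepsilon)}{\log_2(1/\varepsilon)},\qquad \overline\kappa=\limsup_{\varepsilon\to0}\frac{\log_2M(\varepsilon)}{\log_2(1/\varepsilon)}.$$

Actuators that receive $b$ bits on a prescribed schedule can produce at most $2^b$ signals. Conversely, a repertoire of size $M$ forms a tree. Coding each branch according to its share of the leaves takes at most $\log_2M$ bits in total, plus one bit per update for rounding.

Let $B=g^c(0)$ and $C=g^{uc}(0)$. These matrices give the linear driftless approximation of [1], taken at the target instead of the initial state.

**Assumption 1.** The matrix $B$ has rank $d$.

**Assumption 2.** For some $\lambda<1$, every accuracy $\varepsilon>0$ is attained by a controller with $\|u(t)\|_\infty\le\lambda$. Its repertoire may be infinite.

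Both assumptions hold throughout. For a simple test of the second, let $\mathbb B$ be the closed Euclidean unit ball. It suffices that $X_0\subset\operatorname{int}(r_0\mathbb B)$ and
$$f(x)+g^{uc}(x)[-1,1]^p+\tfrac{r_0}{t_f}\mathbb B\subset g^c(x)[-\lambda,\lambda]^m\quad\text{for }x\in r_0\mathbb B. \tag{2}$$
Indeed, minimizing $x^\top g^c(x)u$ on a fine partition then decreases $\|x\|_2$ at nearly the rate $r_0/t_f$ outside any prescribed neighborhood of the origin.

We write $|A|$ for the volume of a set and $\sigma_A$ for its support function. Define
$$U=B[-1,1]^m,\qquad W=C[-1,1]^p,\qquad \rho=\min\{r\ge0:W\subset rU\}.$$
Lemma 1 will show that $\rho<1$. As in [18], the remaining authority is
$$Z=\{z:z+W\subset U\}=\{z:\ell^\top z\le\sigma_U(\ell)-\sigma_W(\ell)\text{ for all }\ell\}.$$
The second description shows that $(1-\rho)U\subset Z$ and that
$$z+W\subset aU\ \Longrightarrow\ \begin{cases}z\in aZ,&0<a\le1,\\ z\in\big(1+\frac{a-1}{1-\rho}\big)Z,&a\ge1.\end{cases} \tag{3}$$

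The *Cheeger constant* of the malfunction is
$$h=\inf\Big\{\int\sigma_W(\nabla\phi):\ \phi\in C_c^\infty(\operatorname{int}Z),\ \phi\ge0,\ \int\phi=1\Big\}. \tag{4}$$
Equivalently, $h$ is the infimum of the perimeter-to-volume ratio over subsets of $Z$, where boundary with unit normal $\nu$ has weight $\sigma_W(\nu)$ [10], [11]. The anisotropic isoperimetric inequality therefore gives $h\ge d(|W|/|Z|)^{1/d}$.

If a smooth field $v:Z\to W$ has constant divergence, integration by parts gives $h\ge\operatorname{div}v$. Choose $\ell$ and $\bar w\in W$ with $\sigma_U(\ell)=1$ and $\ell^\top\bar w=\rho$. The field $v(z)=\bar w\,\ell^\top z/(1-\rho)$ then shows that
$$h\ge\frac{\rho}{1-\rho}. \tag{5}$$

## III. Method

Let $s=t_f-t$ be the remaining time, and let $y=x+sf(0)$. Then $y(t_f)=x(t_f)$ and
$$\dot y=Bu+Cw+e,\qquad \|e\|=O(\|x\|). \tag{6}$$
Constants in $O(\cdot)$ never depend on $\varepsilon$ or on the inputs.

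Fix a small $\eta>0$. Our controllers begin with an approach phase on an interval $[0,t_0]$, constructed in Lemma 2. Its repertoire is finite and independent of $\varepsilon$. After this phase,
$$x(t_f)=\gamma(t_f)+\int_{t_0}^{t_f}Bu\,dt,\qquad \gamma(t_0)=0,\qquad \dot\gamma\in V:=W+\eta Z, \tag{7}$$
where $\gamma(t)$ can be computed from the history at time $t$. Put $s_0=t_f-t_0$. We cancel $\gamma$ in one of two ways.

*The sign law.* First consider a scalar error with $\dot\xi=\upsilon+\omega$, $\xi(t_0)=0$ and $|\omega|\le r<1$. Let $q=(1+r)/2$, and update at the instants with remaining time $q^ns_0$. At each update, apply $\upsilon=-1$ if $\xi\ge0$ and $\upsilon=1$ otherwise. This is a one-bit quantizer with a shrinking range.

If the next interval has length $\Delta$ and $|\xi|\le2\Delta$, then at its end $|\xi|\le(1+r)\Delta=2q\Delta$. The same condition therefore holds for the following interval. After $N$ intervals we set $\upsilon=0$ and obtain $|\xi(t_f)|\le q^Ns_0$. The number of bits per halving is
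$$k(r)=\frac1{\log_2\frac2{1+r}},\qquad k(0)=1. \tag{8}$$
For (7), we will run one such law for each column of $C$ and for each direction that these columns miss.

*The two-loop law.* This law keeps the partition of [1]. Let $s_n=2^{-n}s_0$ and $t_n=t_f-s_n$, so that $\Delta t_n=t_n-t_{n-1}=s_n$. At $t_n$ we form an estimate $\hat\gamma_n$ with
$$\hat\gamma_n-\gamma(t_n)\in\tfrac1{24}s_nZ,\qquad \hat\gamma_0=0. \tag{9}$$

Between these instants we run an inner loop. A *follower* is a rule that observes a path $\chi:[0,1]\to\mathbb R^d$, with $\chi(0)=0$ and $\dot\chi\in V$, at finitely many fixed instants. It causally produces a path $\pi$ with
$$\pi(0)=0,\qquad \dot\pi+\tfrac12Z\subset U,\qquad \chi(1)-\pi(1)\in\tfrac18Z. \tag{10}$$
Let $F$ be the number of paths it can produce. Let $\pi_n$ be its response to $\chi(\tau)=[\gamma(t_{n-1}+\tau\Delta t_n)-\gamma(t_{n-1})]/\Delta t_n$.

Define the error and its estimate by
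$$\xi_n=\gamma(t_n)+\int_{t_0}^{t_n}Bu\,dt,\qquad \hat\xi_n=\hat\gamma_n+\int_{t_0}^{t_n}Bu\,dt.$$
On $[t_{n-1},t_n)$ we apply
$$Bu(t)=-\frac{\hat\xi_{n-1}}{\Delta t_n}-\dot\pi_n\Big(\frac{t-t_{n-1}}{\Delta t_n}\Big), \tag{11}$$
using a fixed preimage in $[-1,1]^m$ for each point of $U$. The first term is a quantized version of the error feedback in [1].

By (9) and (10), $\xi_n\in\frac1{24}s_{n-1}Z+\frac18s_nZ=\frac5{24}s_nZ$. Hence $\hat\xi_n\in\frac14s_nZ$, and $\hat\xi_n/\Delta t_{n+1}\in\frac12Z$. The right side of (11) therefore always lies in $U$. After $t_N$ we set $u=0$, which gives
$$x(t_f)\in2^{-N}s_0(Z+V). \tag{12}$$
The signal on $[t_0,t_f]$ is determined by the estimates and the paths $\pi_n$. The next section shows how to keep the number of these small.

## IV. Proof of the Bounds

The first two lemmas relate (1) to its driftless approximation.

**Lemma 1.** *There is a constant $L$ with the following property. If a controller with $\|u\|_\infty\le a\le1$ attains accuracy $\varepsilon$, then every closed-loop trajectory satisfies*
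$$\|x(t)\|_2\le L(s+\varepsilon),\qquad y(t)+sW\subset\big(as+L(s^2+\varepsilon)\big)U. \tag{13}$$
*In particular, $\rho\le\lambda<1$.*

*Proof.* The first bound holds because speeds are bounded. For the second, replace $w$ after time $t$ by any constant $w'\in[-1,1]^p$. The result is another closed-loop trajectory with the same $y(t)$. Integrating (6) along it gives
$$y(t)+sCw'=y(t_f)-\int_t^{t_f}(Bu+e).$$
Here $y(t_f)=O(\varepsilon)$ and $e=O(s+\varepsilon)$. Since $0\in\operatorname{int}U$, this proves (13).

Now take $a=\lambda$ and $\varepsilon=s^2$. Symmetry and convexity give $W\subset(\lambda+2Ls)U$, and we let $s\to0$. ∎

**Lemma 2.** *For every $\eta>0$, there are $t_0<t_f$ and a controller on $[0,t_0]$ with finite repertoire after which (7) holds for all subsequent inputs.*

*Proof.* We first construct an ideal policy that sees the current value of $w$. Let $\mu=(1+\lambda)/2$, let $s_*>0$ be small, and put $t_*=t_f-s_*$. Until $t_*$, use a controller from Assumption 2 with accuracy $s_*^2$. By (13) and (3), $y(t_*)=\mu s_*z$ for some $z\in Z$. From $t_*$ until $t_0=t_*+\mu s_*$, choose $Bu=-z-Cw\in U$. Since $x=O(s_*)$ on this interval, (6) gives $y(t_0)=O(s_*^2)$.

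We run this policy on a model, in the spirit of control with a guide [17]. Divide $[0,t_0]$ into equal cells of length $\delta\le s_*^2$. Start the model state $\tilde x$ at a point of a finite $\delta$-net of $X_0$ nearest to $x(0)$. After each cell, select an uncontrolled input consistent with the observed trajectory. We may regard it as the true $w$.

The model input $\tilde w$ is zero on the first cell. On each later cell, it is the mean of $w$ over the preceding cell, rounded to a finite $\delta$-net of $[-1,1]^p$. Thus $\tilde w$ is known one cell in advance. We can compute the ideal policy's input for the model and apply the same input to (1). There are finitely many pairs $(\tilde x(0),\tilde w)$, so the repertoire is finite.

We have $\int_0^t(w-\tilde w)=O(\delta)$ uniformly in $t$. Since $g^{uc}(\tilde x(t))$ is Lipschitz in $t$, integration by parts gives $\int_0^tg^{uc}(\tilde x)(w-\tilde w)=O(\delta)$. Grönwall's inequality then gives $x-\tilde x=O(\delta)$. So $y(t_0)=O(s_*^2)$ for the true system as well.

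With $s_0=(1-\mu)s_*$, define
$$\gamma(t)=y(t)-\frac s{s_0}y(t_0)-\int_{t_0}^tBu.$$
Then $\dot\gamma=Cw+e+y(t_0)/s_0=Cw+O(s_*)$. This lies in $V$ when $s_*$ is small, and (7) follows. ∎

For the next three lemmas, fix $h'>h$. Choose a density $\phi$ in (4) and a number $0<\eta\le\min\{\frac12,h'-h\}$ such that $\int\sigma_V(\nabla\phi)<h'$. The following lemma converts the perimeter bound into a bound on volume growth.

**Lemma 3.** *For all $\alpha,\tau>0$, there is a compact $K\subset\alpha Z$ with $|K|>0$ such that*
$$|S+K+\tau V|\le e^{\tau h'/\alpha}|S+K|\quad\text{for every compact }S. \tag{14}$$

*Proof.* By scaling, take $\alpha=1$. Let $D(\tau)$ be the infimum of $|K+\tau V|/|K|$ over compact $K\subset Z$ of positive volume.

We first show that it is attained. For compact $A$, we have $|A+\tau V|=|A+\tau\operatorname{int}V|$. Indeed, each point of the difference lies on the boundary of a translate of $\tau V$ whose interior misses the difference, so the difference has no density points. It follows that $|K+\tau V|$ is lower semicontinuous under Hausdorff convergence, while $|K|$ is upper semicontinuous. Along a minimizing sequence, $|K|$ stays bounded away from zero because $|K+\tau V|\ge|\tau V|$. A subsequence therefore converges to a minimizer $K$.

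We now use Petridis's argument [13]. For $S=\{a_1,\dots,a_n\}$, let
$$K_i=\Big\{z\in K:a_i+z\in\bigcup_{j<i}(a_j+K)\Big\}.$$
The set $a_i+K_i+\tau V$ is already covered by the sets $a_j+K+\tau V$ with $j<i$. Also, $|K_i+\tau V|\ge D(\tau)|K_i|$. Hence
$$|S+K+\tau V|\le\sum_i\big(|K+\tau V|-|K_i+\tau V|\big)\le D(\tau)\sum_i(|K|-|K_i|)=D(\tau)|S+K|.$$
The inequality extends to compact $S$ by taking finite sets that increase to a dense subset, with $\operatorname{int}V$ in place of $V$.

It remains to bound $D(\tau)$. Iterating the last inequality with step $\tau/n$ gives $D(\tau)\le D(\tau/n)^n$. Testing with the level sets of $\phi$ gives
$$D(\tau)\le\int_0^\infty|\{\phi\ge a\}+\tau V|\,da=\int\max_{v\in V}\phi(z-\tau v)\,dz\le1+\tau h'+O(\tau^2).$$
Letting $n\to\infty$ yields $D(\tau)\le e^{\tau h'}$. ∎

Apply Lemma 3 with $\alpha=1/72$ and $\tau=1$. Take a maximal set $\mathcal N\subset V$ for which the translates $v+K$, $v\in\mathcal N$, are disjoint. Comparing volumes gives $\#\mathcal N\le e^{72h'}$. By maximality, every $v\in V$ has a rounding $\hat v\in\mathcal N$ with $v-\hat v\in K-K$. Consequently,
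$$v-\hat v\in R:=2V\cap\tfrac1{36}Z. \tag{15}$$

**Lemma 4.** *For every $N$, estimates satisfying (9) can be chosen causally so that $(\hat\gamma_1,\dots,\hat\gamma_N)$ takes at most $3^d\,2^{dN}e^{360h'N}$ values.*

*Proof.* Let $v_n=(\gamma(t_n)-\gamma(t_{n-1}))/s_n\in V$, and define the accumulated rounding error
$$\zeta_n=\sum_{i=1}^ns_i(v_i-\hat v_i).$$
For each $n$, independently draw an infinite sequence of independent uniform points in $s_0Z$. Let $Q_n(\zeta)$ be the first point of this sequence in $\zeta+s_n(K+R)$. Set
$$\hat\gamma_n=\sum_{i=1}^ns_i\hat v_i+Q_n(\zeta_n).$$
Since $K+R\subset\frac1{24}Z$, condition (9) holds.

We count the sequences $(Q_n(\zeta_n))_{n\le N}$ by grouping paths according to where they end. The final error $\zeta_N$ lies in $s_0R$. By the usual packing bound, this set is covered by at most $(1+2^{N+1})^d\le3^d2^{dN}$ translates $a+s_NR$ with $a\in s_0R$.

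Fix one translate, and suppose that it contains $\zeta_N$. Since $\zeta_N-\zeta_n\in(s_n-s_N)R$, we have $\zeta_n\in a+s_nR$ for every $n\le N$. Therefore
$$a+s_nK\ \subset\ \zeta_n+s_n(K+R)\ \subset\ a+s_n(K+2R)\ \subset\ s_0Z.$$
So $Q_n(\zeta_n)$ is a sample point in $a+s_n(K+2R)$ that occurs no later than the first sample point in $a+s_nK$. The number of such points is a geometric random variable with mean
$$\frac{|K+2R|}{|K|}\le\frac{|K+4V|}{|K|}\le e^{288h'}.$$

By independence, the expected total number of sequences is at most $3^d2^{dN}e^{288h'N}$. Fix a realization for which all these geometric variables are finite and this bound holds. Multiplying by the $e^{72h'N}$ choices of $(\hat v_n)$ proves the lemma. ∎

**Lemma 5.** *(a) There is a follower with $\ln F\le1224\,h'/(1-\rho)$.*

*(b) If $m=d$ and $\rho\ge\frac12$, there is a follower with $\ln F\le701Hh'$, where $H=\lceil\log_2\log_2(d+3)\rceil$.*

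*Proof.* (a) Divide $[0,1]$ into $J=\lceil16/(1-\rho)\rceil$ equal steps. Let $\dot\pi=0$ on the first step. On each later step, let $\dot\pi$ be the rounding (15) of the mean of $\dot\chi$ over the preceding step. Then $\dot\pi+\frac12Z\subset W+Z\subset U$. Since $V\subset Z/(1-\rho)$,
$$\chi(1)-\pi(1)\in R+V/J\subset\big(\tfrac1{36}+\tfrac1{16}\big)Z\subset\tfrac18Z.$$
Finally, $\ln F\le72Jh'$ and $J\le17/(1-\rho)$.

(b) Since $B$ is invertible, we can choose coordinates in which $U$ is a box and $Z=[-1,1]^d$. Let $b_i$ be the largest $i$th coordinate of a point of $V$. Any velocity with $|\dot\pi_i|\le b_i$ for all $i$ satisfies $\dot\pi+\frac12Z\subset U$. By (5), the number $b=\max_ib_i=\rho/(1-\rho)+\eta$ lies in $[1,h']$. Take $J=\lceil100b\rceil\le101h'$.

We build a tree of compact sets with root $\{0\}$ and with all coordinate widths at most $1/25$. To obtain the children of $S$, first form $S+V/J$, whose widths are at most $3/50$. Then, for $i=1,\dots,d$ in turn, cut each piece whose $i$th width exceeds $1/25$ by a hyperplane $z_i=\theta$. We choose $\theta$ in the middle third of the piece's range, so both parts have $i$th width at most $1/25$. At time $j/J$, the follower moves to a child $S_j$ that contains $\chi(j/J)$.

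To define $\pi_i$, let $T_j$ be the nonempty interval of numbers within $1/25$ of the $i$th coordinate of every point of $S_j$. Since $S_j\subset S_{j-1}+V/J$, every point of $T_{j-1}$ is within $b_i/J$ of $T_j$. On $[j/J,(j+1)/J]$, move $\pi_i$ at constant speed to the nearest point of $T_j$. Then $|\dot\pi_i|\le b_i$ and $|\chi_i(1)-\pi_i(1)|\le\frac1{25}+\frac1{100}<\frac18$. Thus (10) holds.

It remains to place the cuts so that the tree has few leaves. We adapt the argument of [16]. Take $K'$ from Lemma 3 with $\tau=1/J$ and $\alpha=1/(300H)$, and give each piece $S$ the weight $|S+K'|^2$.

Suppose that $S$ must be cut in coordinate $i$. Let $G(\theta)$ be the fraction of the volume of $S+K'$ lying in $\{z_i\le\theta\}$. Let $\theta_0$ be the midpoint of the range of $S$. After a reflection, we may assume $G(\theta_0)\le\frac12$. Put $G_l=G(\theta_0-2l\alpha)$.

For $0\le l<H$, the cut at $\theta_0-(2l+1)\alpha$ is within $1/150$ of $\theta_0$, so it lies in the middle third. It multiplies the weight by at most
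$$G_l^2+(1-G_{l+1})^2\le1+G_l^2-G_{l+1}.$$
If $G_{l+1}\ge G_l^2$ for some $l<H$, that cut does not increase the weight. Otherwise $G_{H-1}^2\le2^{-2^H}\le1/d$, and the cut with $l=H-1$ multiplies the weight by at most $1+1/d$.

The $d$ rounds of cuts thus multiply the total weight by at most $e$. By (14), adding $V/J$ multiplies it by at most $e^{600Hh'/J}$. The root has weight $|K'|^2$, and every leaf has at least this weight. After $J$ levels, $\ln F\le600Hh'+J\le701Hh'$. ∎

These lemmas give the general result.

**Theorem 1 (Cheeger bounds).** *Under Assumptions 1 and 2,*
$$d+h\ \le\ \underline\kappa\ \le\ \overline\kappa\ \le\ d+c_0\Lambda h,\qquad \Lambda=\min\Big\{p,\frac1{1-\rho}\Big\}, \tag{16}$$
*where $c_0$ is an absolute constant. If $m=d$, then (16) also holds with $\Lambda=\log_2\log_2(d+3)$.*

*Proof. Part 1: Lower bound.* We construct an uncontrolled input that expands volume whatever the controller does.

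Note that $\sigma_W(\ell)=\|C^\top\ell\|_1$. Applying (4) to mollifications of $|\psi|$ gives
$$h\Big|\int\psi\Big|\le\int\|C^\top\nabla\psi\|_1\quad\text{for all }\psi\in C_c^\infty(\operatorname{int}Z).$$
So $C^\top\nabla\psi\mapsto-h\int\psi$ is a well-defined linear functional of norm at most one on a subspace of $L^1(\mathbb R^d;\mathbb R^p)$. The Hahn–Banach theorem gives a measurable $\omega:\mathbb R^d\to[-1,1]^p$ with $\operatorname{div}(C\omega)=h$ in $\operatorname{int}Z$, in the sense of distributions. This is the duality of [12].

Fix $\mu\in(0,1)$. Mollify $\omega$ finely enough that the divergence remains $h$ on $\mu Z$, and compose with $z\mapsto\mu^2z$. We obtain a smooth $v:\mathbb R^d\to[-1,1]^p$ with bounded derivative and
$$\operatorname{div}(Cv)=\mu^2h\quad\text{on }\mu^{-1}Z.$$

By (13) and (3), there is a small $\theta>0$, independent of $\varepsilon$, such that every controller attaining accuracy $\varepsilon<\theta^2$ keeps
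$$y/s\in\mu^{-1}Z\quad\text{for }\varepsilon/\theta\le s\le\theta. \tag{17}$$
Let the uncontrolled input be $w=v(y/s)$ during this period and zero otherwise.

For each signal $u$ in the repertoire, let $X_u\subset X_0$ be the compact set of initial states that satisfy (17) under this fixed signal and this feedback $w$. The sets $X_u$ cover $X_0$. While (17) holds, we have $x=O(s)$. The divergence of the right side of (1) is then, almost everywhere,
$$\frac1s\operatorname{tr}\big(g^{uc}(x)Dv(y/s)\big)+O(1)=\frac{\mu^2h}s+O(1).$$
Before that period it is $O(1)$.

Liouville's formula holds almost everywhere for flows of Lipschitz fields. It shows that the flow up to $s=\varepsilon/\theta$ multiplies the volume of $X_u$ by at least a constant times $\varepsilon^{-\mu^2h}$. By (17), the image has volume $O(\varepsilon^d)$. Hence $|X_u|=O(\varepsilon^{d+\mu^2h})$. Since $|X_0|>0$, we get $\underline\kappa\ge d+\mu^2h$. Now let $\mu\to1$.

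*Part 2: The two-loop law.* By (12), accuracy $\varepsilon$ is attained with $N=\log_2(1/\varepsilon)+O(1)$. By Lemmas 2 and 4, the repertoire has size $O(2^{dN}e^{360h'N}F^N)$. Thus
$$\overline\kappa\le d+\frac{360h'+\ln F}{\ln2}.$$
Insert Lemma 5 and let $h'\downarrow h$. Part (a) gives the factor $1/(1-\rho)$. When $\rho\le\frac12$, this factor is at most $2$, so all the claimed upper bounds follow. When $\rho\ge\frac12$ and $m=d$, part (b) gives the factor $\log_2\log_2(d+3)$.

*Part 3: The sign law.* Suppose $\rho>0$. Choose $d-\operatorname{rank}C$ vectors that span $\mathbb R^d$ together with the columns of $C$. Let $W'$ be the set of their combinations with coefficients in $[-1,1]$, and scale them so that $W'\subset U$. For small $\theta>0$, and then sufficiently small $\eta$,
$$V\subset(1+\theta)W+\theta^2W',\qquad \frac{1-\theta}\rho W+\theta W'\subset U.$$

Write $\dot\gamma$ as a combination of the columns and the added vectors, taking the coefficient vector of least Euclidean norm within the bounds of the first inclusion. Cancel each coefficient by its own sign law, with the amplitudes of the second inclusion. The ratio $r$ is $\rho(1+\theta)/(1-\theta)$ for each column and $\theta$ for each added vector. Using (8) and letting $\theta\to0$ gives
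$$\overline\kappa\le d-\operatorname{rank}C+p\,k(\rho). \tag{18}$$
If $\rho\ge\frac12$, then $k(\rho)\le2\ln2/(1-\rho)\le3h$ by (5). This gives the factor $p$. ∎

For one lost actuator, the sign law is optimal. The proof needs a finer count than volume alone, one that charges the controller each time it splits a set of states between different signals.

**Theorem 2 (One lost actuator).** *Under Assumptions 1 and 2, if $p=1$, then*
$$\underline\kappa=\overline\kappa=d-1+\frac1{\log_2\frac2{1+\rho}}. \tag{19}$$

*Proof.* If $\rho=0$, then $h=0$ and Theorem 1 applies. Let $\rho>0$. The upper bound is (18). For the lower bound, fix $r\in(0,\rho)$ and put $k=k(r)\ge1$. Consider a controller that attains a small accuracy $\varepsilon$ with a repertoire of finite size $M$.

*Part 1: Reduction to one coordinate.* Choose $\ell$ with $\sigma_U(\ell)=1$ and $\ell^\top C=\rho$, and write $\xi=\ell^\top y$. For a constant $\omega\in[-r,r]$, the uncontrolled input
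$$w=\frac{\omega-\ell^\top(f(x)-f(0))-\ell^\top(g^c(x)-B)u}{\ell^\top g^{uc}(x)} \tag{20}$$
is admissible on a small closed ball about the origin. On that ball it enforces $\dot\xi=\ell^\top Bu+\omega$. Extend (20) outside the ball by first projecting $x$ onto the ball. Its dependence on $u$ causes no circularity, because $u$ is chosen in advance on each cell of the partition.

Fix $s_0>0$ so small that $Ls_0\le\rho-r$ and that, by (13), closed-loop trajectories stay in the ball for $s\le s_0$. Add $t_0=t_f-s_0$ to the partition.

A *node* over the cell $[\tau_i,\tau_{i+1}]\subset[t_0,t_f]$ is the restriction $\nu$ of a signal in the repertoire to $[0,\tau_{i+1})$. For $t$ in this cell, let $S_\nu(t)$ be the closure of the set of values $y(t)$ on closed-loop trajectories whose controlled input begins with $\nu$. The node is determined at time $\tau_i$, so changing $w$ after time $t$ does not change it.

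It follows that, for $t<t'$ in the cell, the flow under (20) maps $S_\nu(t)$ into $S_\nu(t')$. It shifts $\xi$ by the same amount for all these points. It also multiplies their distances by at least $e^{-L'(t'-t)}$, for a Lipschitz constant $L'$ independent of $u$, $\omega$ and $\varepsilon$.

Define the normalized cross-section
$$A_\nu(t,\xi)=\frac{\mathcal H^{d-1}\big(S_\nu(t)\cap\{\ell^\top y=\xi\}\big)}{L''\varepsilon^{d-1}e^{(d-1)L's}},$$
where $\mathcal H^{d-1}$ is Hausdorff measure. The constant $L''$, independent of $\varepsilon$, is chosen so that $A_\nu(t_f,\cdot)\le1$. These functions have three properties.

1. Within a cell, $A_\nu(t,\xi)\le A_\nu\big(t',\xi+\int_t^{t'}\ell^\top Bu+\theta\big)$ whenever $t<t'$ and $|\theta|\le r(t'-t)$.
2. At the end of a cell other than the last, $A_\nu$ is at most the sum of the functions of its children.
3. With $\bar s=s+2L\varepsilon/(1-r)$, the function $A_\nu(t,\cdot)$ vanishes outside the *window* $[-(1-r)\bar s,(1-r)\bar s)$.

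The first follows from the flow just described. The second holds because the children's sets cover the parent's. The third follows from (13), which gives $|\xi|\le(1-\rho)s+L(s^2+\varepsilon)$.

*Part 2: Covers by intervals.* A *cover* of $A_\nu(t,\cdot)$ is a finite list of intervals $I=[a,b)$ in the window whose indicator functions sum to at least $A_\nu(t,\cdot)$. Its cost is
$$\sum_I(|I|+2r\bar s)^k.$$
We show that a cover can be carried backward through a cell without increasing its cost. Two operations are used.

The first operation merges two intervals when the right endpoint of one is the left endpoint of the other. Their total length $l$ is at most $2(1-r)\bar s$. This inequality is equivalent to $l/2+2r\bar s\ge\frac{1+r}2(l+2r\bar s)$. By convexity, the two intervals together cost at least
$$2(l/2+2r\bar s)^k\ge2\Big(\frac{1+r}2\Big)^k(l+2r\bar s)^k=(l+2r\bar s)^k.$$
So merging does not increase the cost, and it leaves the sum of indicators unchanged.

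The second operation applies when no merge is possible. Let $g$ be the least positive value of a right endpoint minus a left endpoint, taken over the whole list. Step back from $t'$ to $t=t'-\tau$ within the cell, where $2r\tau\le g$. Replace each $[a,b)$ by $[a+r\tau,b-r\tau)$, translate by $-\int_t^{t'}\ell^\top Bu$, intersect with the new window, and discard empty intervals. Each length falls by at least $2r\tau$ while $\bar s$ rises by $\tau$. So the cost does not increase.

We check that the result is a cover. Take a point at time $t$, and let $\xi$ be its translate by $\int_t^{t'}\ell^\top Bu$. Let $\xi'$ be the largest old right endpoint in $(\xi-r\tau,\xi+r\tau]$, or $\xi'=\xi-r\tau$ if there is none. Suppose that an old interval $[a,b)$ contains $\xi'$. Then $b>\xi+r\tau$ by the choice of $\xi'$. Also $a\le\xi-r\tau$. Otherwise $\xi'$ would be a right endpoint with $0\le\xi'-a<g$, which is impossible because no merge is available and $g$ is minimal. Thus $\xi\in[a+r\tau,b-r\tau)$. Property 1 applied at $\xi'$, together with property 3, shows that the new list is a cover.

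A step with $2r\tau=g$ empties an interval or makes a merge possible, so it shortens the list. We therefore reach the start of the cell after finitely many operations. If the list becomes empty, it remains a cover at earlier times in the cell by property 1.

*Part 3: Counting.* At $t_f$, cover each of the $M$ nodes by the whole window. The total cost is $M(2\bar s)^k=O(M\varepsilon^k)$. Move backward using Part 2, and concatenate the children's lists at each update using property 2. At $t_0$, the total cost is still $O(M\varepsilon^k)$.

At that time, $|I|\le(2rs_0)^{1-k}(|I|+2r\bar s)^k$ for each interval. The total length of all intervals is therefore $O(M\varepsilon^k)$, and Fubini's theorem gives
$$\sum_\nu|S_\nu(t_0)|=O(M\varepsilon^{d-1+k}).$$

Finally, take $w=0$ on $[0,t_0]$. The preimages of the sets $S_\nu(t_0)$ under the corresponding flows cover $X_0$. The inverse flows are uniformly Lipschitz, so the left side is bounded below by a positive constant. Hence $\underline\kappa\ge d-1+k(r)$. Letting $r\uparrow\rho$ proves (19). ∎

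Both theorems involve only the driftless approximation at the target. The drift, the horizon and the initial set affect whether Assumption 2 holds, but they do not appear in the bounds. The constant $c_0$ produced by our proof is large, and we have not tried to optimize it. Unlike the law in [1], our approach phase uses the full model (1).

## V. Illustrative Examples

For the ADMIRE fighter jet model used in [1], we have $d=m=3$, and the canard is the single uncontrolled actuator. At the origin,
$$B=\begin{bmatrix}-4.2423&4.2423&1.4871\\-1.2735&-1.2735&0.0024\\-0.2805&0.2805&-0.8823\end{bmatrix},\quad C=\begin{bmatrix}0\\1.6532\\0\end{bmatrix},\quad f(0)=\begin{bmatrix}0\\0\\0.5\end{bmatrix}.$$
Thus $B^{-1}C\approx(-0.649,-0.649,0)^\top$ and $B^{-1}f(0)\approx(-0.090,0.089,-0.510)^\top$. In each coordinate, the two absolute values sum to less than $0.74$. Condition (2) therefore holds when $X_0$ is a sufficiently small ball about the origin.

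Here $\rho=1.6532/2.547\approx0.649$, and Theorem 2 gives about $5.59$ bits per halving. If the canard were locked at zero, the cost would be $3$ bits. Its loss therefore costs about $2.59$ additional bits per halving, and no choice of partition or feedback law avoids them.

The next examples concern several lost actuators. Take $f=0$, $g^c=I_d$, a constant matrix $g^{uc}=C$ with $p=d$, and a small ball $X_0$ about the origin. In each case $\rho=\frac12$, so the excess cost lies between $h$ and $2c_0h$.

- Let $C=\frac12I_d$. Then $W=Z=[-\frac12,\frac12]^d$ and $h=d$.

- Let $C$ be a Hadamard matrix divided by $2d$. The sets $U$ and $Z$, the strength $\rho$ and the rank of $C$ are the same as before. The volume ratio gives $h\ge\sqrt d$. The product cosine-squared density on $Z$, used by Smirnov and Vershynin, satisfies $\int|a^\top\nabla\phi|\le2\sqrt{2\pi}\,\|a\|_2$ for all $a$ [11, Lemma 2.4]. Summing over the columns gives $h\le\sqrt{2\pi d}$. The excess has order $\sqrt d$, so it is much cheaper to describe these lost actuators jointly than one at a time.

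- Let $C=\operatorname{diag}(\frac12,\frac13,\dots,\frac1{d+1})$. The field $v_i(z)=z_i/i$ maps $Z$ into $W$, so $h\ge\sum_{i\le d}1/i\ge\ln d$. For every linear surjection $P:\mathbb R^d\to\mathbb R^n$, the formula for the volume of a zonotope gives $|PW|/|PZ|\le1/n!$. The projected volume bound $n(|PW|/|PZ|)^{1/n}$ is therefore at most $e$, while the true excess is at least $\ln d$.

## VI. Conclusions

We studied the information needed to reach a target at a fixed time after a partial loss of control authority. We assumed full row rank at the target and solvability, with authority to spare, from a set of positive volume. For one lost actuator, the cost per halving of the error is given exactly by (19), and sign laws on geometric partitions attain it. For several lost actuators, the excess over $d$ equals the Cheeger constant $h$ up to the factor $c_0\Lambda$ of Theorem 1.

We have not determined whether $\Lambda$ can be replaced by a constant, nor whether $\underline\kappa=\overline\kappa$ in general when $p\ge2$. The two-loop law also relies on a random construction, and an efficient implementation of it remains to be found.
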